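# The Sharp Form of a Generalized Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhadumia and Kumar (2025) used the Basu–Harris–Hjort–Jones (BHHJ) divergence to bound from below the covariance of an unbiased estimator under an escort distribution. We determine the large-sample behaviour of the best possible such bound on a finite alphabet. For every model it equals $\rho^{-n}$ up to polynomial factors, where $\rho-1$ is the $\chi^2$-distance from the escort to the complex Zariski closure of the model. The earlier bound is exponentially smaller whenever the parameter is not a critical point of $\sum_xp_\theta(x)^{1+\alpha}$ and $\alpha\neq-1$. When the closure is smooth at the points nearest to the escort, as it is for all polynomial models, we find the optimal matrix with relative error $O(1/n)$. For small $\alpha$, a single sequence of unbiased estimators attains the optimal rate uniformly on compact sets of smooth points.

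## I. Introduction

Since the work of Rao [1], the Cramér–Rao bound has been read as a statement about a Riemannian metric on a statistical model. Amari and Nagaoka [2] proved it in this language, and Eguchi [3] showed how other divergences give other metrics. We first recall the bound that arises in this way from the BHHJ divergence [4] of robust estimation.

Let $\mathcal X$ have $d$ elements. Let $S=\{p_\eta:\eta\in\Theta\}$ be a smooth family of strictly positive distributions on $\mathcal X$, with $\Theta\subset\mathbb R^k$ open. For an i.i.d. sample write $p_\eta(\mathbf x)=\prod_{i=1}^np_\eta(x_i)$. An estimator $\hat\theta$ is unbiased if $\mathbb E_\eta[\hat\theta]=\eta$ for all $\eta\in\Theta$. We assume that one exists for some sample size $m$, since otherwise there is nothing to bound, and we take $n\ge\max(m,2)$.

Fix $\theta\in\Theta$ and $\alpha\in\mathbb R$. The escort distribution is
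$$q(x)=\frac{p_\theta(x)^{1-\alpha}}{\sum_yp_\theta(y)^{1-\alpha}},\qquad q(\mathbf x)=\prod_{i=1}^nq(x_i),$$
and $V_{\alpha,\theta}$ denotes covariance under $q(\mathbf x)$. Dhadumia and Kumar [5, Th. 2] proved that every unbiased estimator satisfies
$$V_{\alpha,\theta}[\hat\theta]\ge L_n:=\frac{[G_n^{(\alpha)}(\theta)]^{-1}}{\sum_{\mathbf y}p_\theta(\mathbf y)^{1-\alpha}}=\Big[\sum_{\mathbf x}\frac{\nabla p_\theta(\mathbf x)\nabla p_\theta(\mathbf x)^\top}{q(\mathbf x)}\Big]^{-1}.\tag{1}$$
Here $G_n^{(\alpha)}$ is the $\alpha$-Fisher information matrix, and matrices are compared in the positive semi-definite order. The sample in [5] may be contaminated, but neither side of (1) depends on the contamination.

The bound was later extended to Bregman divergences [6] and to $(h,\tau)$-divergences [7], on general supports and with conditions for equality. Naudts [8] and Bercher [9] had given related inequalities for general escorts. All of these use unbiasedness only to first order at $\theta$. They leave open how small the escort covariance can actually be.

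We answer this question. There is a least escort covariance $\Sigma_n$, and its exponential rate is $\rho^{-n}$, where
$$\rho=1+\min_{z\in W}\sum_x\frac{|z(x)-q(x)|^2}{q(x)}\tag{2}$$
and $W$ is the Zariski closure of $S$ in $\mathbb C^{\mathcal X}$. The rate of (1) is obtained by putting $z=p_\theta$ instead of minimizing. If the minimizers are smooth points of $W$, we also find the leading term of $\Sigma_n$, which involves the curvature of $W$.

Section II expresses $\Sigma_n$ as a minimal extension problem on $W$ and solves that problem asymptotically. Section III contains the main theorem, its comparison with [5]–[7], examples, and the uniform attainment result. Section IV concludes.

Several of our tools come from earlier work. Locally best unbiased estimators go back to Barankin [10], and the correspondence between symmetric statistics and polynomials to Halmos [11]. We use the Ehrenpreis–Palamodov extension theorem [12], [13]. Extension with subexponential loss was studied by Zhang [14] and Bost [15], and Finski [16] found the asymptotics of minimal extensions from submanifolds. Our Theorem 1 is a localized statement of the latter kind, in which $W$ may be singular away from the minimizers. Its proof uses approximate reproducing kernels in the spirit of [17].

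## II. The complexified model and the geometry induced by the escort

On $\mathbb C^{\mathcal X}$ put
$$\langle z,w\rangle=\sum_x\frac{z(x)\overline{w(x)}}{q(x)},\qquad \ell(z)=\sum_xz(x)=\langle z,q\rangle .$$
On the hyperplane $\mathcal A_1=\{\ell=1\}$ we have $\|z\|^2=1+\|z-q\|^2$. The set $W\subset\mathcal A_1$ is the common zero set of all polynomials vanishing on $S$. It is closed and invariant under complex conjugation. Thus $\rho=\min_W\|z\|^2$, and the set $M$ of minimizers is compact and nonempty.

The letters $A,C,b$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\mathcal H_n$ be the space of homogeneous polynomials of degree $n$ on $\mathbb C^{\mathcal X}$. A statistic $T:\mathcal X^n\to\mathbb C$ defines
$$P_T(z)=\sum_{\mathbf x}T(\mathbf x)\,z(x_1)\cdots z(x_n),$$
so that $\mathbb E_\eta[T]=P_T(p_\eta)$. Symmetrizing $T$ leaves $P_T$ unchanged and does not increase $\mathbb E_q|T|^2$. On symmetric statistics, $T\mapsto P_T$ is a bijection onto $\mathcal H_n$, and we use it to define $(P_T,P_{T'})_n=\mathbb E_q[T\overline{T'}]$.

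Taking $T'(\mathbf x)=\prod_i\overline{w(x_i)}/q(x_i)$ gives
$$P(w)=\big(P,\langle\cdot,w\rangle^n\big)_n,\qquad |P(w)|\le\|P\|_n\|w\|^n.\tag{3}$$
In orthonormal coordinates the monomials are orthogonal, and the one with multi-index $\nu$ has squared norm $\nu!/n!$. Hence $\|P\|_n^2$ is $\binom{n+d-1}{d-1}$ times the mean of $|P|^2$ on the unit sphere, and
$$\|P\|_n\le(n+1)^{d/2}\max_{\|z\|=1}|P(z)|.\tag{4}$$

Let $F=(F_1,\dots,F_k)^\top$ be the vector of polynomials of a fixed unbiased estimator based on $m$ observations. It has real coefficients and $F(p_\eta)=\eta$. In particular, the vectors $\partial_ip_\eta$ are linearly independent. For $c\in\mathbb R^k$ and $a\in\mathbb R$ put
$$s_{c,a}=c^\top F\,\ell^{n-m}-a\,\ell^n\in\mathcal H_n .$$
Let $\Pi$ be the orthogonal projection of $\mathcal H_n$ whose kernel consists of the polynomials vanishing on $W$. Thus $\Pi P$ has the least norm among the elements of $\mathcal H_n$ that agree with $P$ on $W$.

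**Proposition 1.** Some unbiased estimator has an escort covariance $\Sigma_n$ such that $V_{\alpha,\theta}[\hat\theta]\ge\Sigma_n$ for all unbiased $\hat\theta$. Moreover,
$$c^\top\Sigma_nc=\min_{a\in\mathbb R}\|\Pi s_{c,a}\|_n^2.\tag{5}$$

*Proof.* Let $\mathcal Z$ be the space of real statistics with mean zero under every $p_\eta$. Take an unbiased $T$, and write the projection of $T_i$ onto $\mathcal Z+\mathbb R$ in $L^2(q)$ as $Z_i+a_i$. Then $T^*=T-Z$ is unbiased and is uncorrelated with $\mathcal Z$ under $q$.

Every unbiased estimator of $c^\top\eta$ lies in $c^\top T^*+\mathcal Z$, so $c^\top T^*$ has the least escort variance among them. This proves the first claim, with $\Sigma_n=V_{\alpha,\theta}[T^*]$.

A real statistic $T'$ has escort variance $\min_a\mathbb E_q(T'-a)^2$. It is unbiased for $c^\top\eta$ exactly when $P_{T'-a}=s_{c,a}$ on $S$, or equivalently on $W$. Since $W$ is invariant under conjugation, $\Pi$ preserves real coefficients, and (5) follows. ∎

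Unbiasedness therefore constrains an estimator at every point of $W$. This already strengthens (1) for each sample size. Call $v$ *tangent* to $W$ at $z$ if the derivative $D_vQ(z)$ is zero for every polynomial $Q$ vanishing on $W$.

**Proposition 2.** If $v\ne0$ is tangent to $W$ at $z\in W$, then
$$c^\top\Sigma_nc\ge\frac{|c^\top D_vF(z)|^2}{g_n(z,v)},\tag{6}$$
where $g_n(z,v)=n\|v\|^2\|z\|^{2n-2}+n(n-1)|\langle v,z\rangle|^2\|z\|^{2n-4}$. The case $z=p_\theta$ implies $\Sigma_n\ge L_n$.

*Proof.* Put $T=c^\top T^*-\mathbb E_q[c^\top T^*]$ and $D(\mathbf x)=\sum_iv(x_i)\prod_{j\ne i}z(x_j)$. Since $P_T-c^\top F$ is constant on $W$,
$$c^\top D_vF(z)=D_vP_T(z)=\sum_{\mathbf x}T(\mathbf x)D(\mathbf x).$$
Expanding the square gives $\sum_{\mathbf x}|D(\mathbf x)|^2/q(\mathbf x)=g_n(z,v)$, so (6) is the Cauchy–Schwarz inequality.

For $z=p_\theta$ and $v=\sum_iu_i\partial_ip_\theta$ with $u\in\mathbb R^k$, we have $D_vF(z)=u$ and
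$$g_n(p_\theta,v)=u^\top L_n^{-1}u.\tag{7}$$
Now take $u=L_nc$. ∎

For upper bounds we use the following classical result. It is the case of a radical ideal and a Lipschitz weight in the extension theorem underlying the fundamental principle; see [12] and [13, Secs. 7.6–7.7].

**Extension theorem (Ehrenpreis–Palamodov).** Let $Y\subset\mathbb C^d$ be an algebraic set, and let $\Phi$ be a Lipschitz plurisubharmonic function on $\mathbb C^d$. There are constants $A,C$, depending only on $Y$ and $\Phi$, with the following property. Every entire function $P$ with $|P|\le e^\Phi$ on $Y$ agrees on $Y$ with an entire function $E$ satisfying $|E(z)|\le C(1+\|z\|)^Ae^{\Phi(z)}$ on $\mathbb C^d$.

**Lemma 1.** Let $\Phi$ be Lipschitz, plurisubharmonic and positive away from $0$, with $\Phi(\lambda z)=|\lambda|\Phi(z)$ for $\lambda\in\mathbb C$. If $P\in\mathcal H_n$ and $|P|\le\Phi^n$ on $W$, then $P$ agrees on $W$ with some $P'\in\mathcal H_n$ such that $|P'|\le Cn^A\Phi^n$ everywhere. The constants do not depend on $P$.

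*Proof.* The closure $Y$ of the cone $\{\lambda z:\lambda\in\mathbb C,\ z\in W\}$ is algebraic, and on it $|P|\le\Phi^n\le(n/e)^ne^\Phi$. Hence $P$ agrees on $Y$ with an entire function $E$ such that
$$|E(z)|\le C(n/e)^n(1+\|z\|)^Ae^{\Phi(z)}.$$
Its homogeneous part of degree $n$ is $P'(z)=\frac1{2\pi}\int_0^{2\pi}E(e^{it}z)e^{-int}\,dt$, which also agrees with $P$ on $Y$. Where $\Phi(z)=n$ we have $\|z\|\le Cn$, and so $|P'(z)|\le Cn^An^n$. Homogeneity gives the claim. ∎

Write $\widetilde P(z)=P(z)/\|z\|^n$. Lemma 1 with $\Phi=\|\cdot\|$, together with (4), gives
$$\|\Pi P\|_n\le n^A\sup_W|\widetilde P|\qquad(P\in\mathcal H_n).\tag{8}$$

**Proposition 3.** Uniformly over $|c|^2+a^2=1$,
$$n^{-A}\rho^{-n/2}\le\|\Pi s_{c,a}\|_n\le n^A\rho^{-n/2}.\tag{9}$$

*Proof.* On $W$ we have $\ell=1$ and $\|z\|\ge1$, so
$$|\widetilde s_{c,a}(z)|\le C\|z\|^{m-n}.\tag{10}$$
The upper bound follows from (8).

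For the lower bound, take $z_*\in M$ and an irreducible component $W_0$ of $W$ containing it. The parameters $\eta$ for which $p_\eta$ lies in no other component form an open set. This set is nonempty because $S$ is Zariski dense in $W$. Since $F(p_\eta)=\eta$, the function $c^\top F$ is nonconstant on $W_0$ for every $c\ne0$.

Any two points of an irreducible variety lie on an irreducible curve in it [18, Sec. 6]. So for each $c\neq0$ there is such a curve through $z_*$ on which $c^\top F$ is nonconstant. Parametrizing a branch of it gives a holomorphic germ $\gamma:(\mathbb C,0)\to(W,z_*)$ and an integer $j\ge1$ with $(c^\top F\circ\gamma)^{(j)}(0)\ne0$. These derivatives are linear in $c$. Hence there are finitely many pairs $(\gamma_i,j_i)$ such that, for all $c$,
$$|c|\le C\sum_i\big|(c^\top F\circ\gamma_i)^{(j_i)}(0)\big|.$$

Let $P=\Pi s_{c,a}$, so that $P\circ\gamma_i=c^\top F\circ\gamma_i-a$. For a small fixed $\delta>0$ we have $\|\gamma_i(t)\|^n\le C\rho^{n/2}$ on the circle $|t|=\delta/n$. Cauchy's estimate and (3) give $|c|\le Cn^A\rho^{n/2}\|P\|_n$. Also $|c^\top F(z_*)-a|\le\rho^{n/2}\|P\|_n$ by (3). These two inequalities prove the lower bound. ∎

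For the rest of this section, assume that **every point of $M$ is a smooth point of $W$**. Put $U_\delta=\{z\in W:\|z\|^2<\rho+\delta\}$. Fix $\varepsilon>0$ such that $U_{2\varepsilon}$ contains no singular point, and let $U=U_\varepsilon$.

Let $\mathrm{vol}$ be the Riemannian volume on $U$ for the Fubini–Study metric, in which a tangent vector $v$ at $z$ has squared length $\|v\|^2/\|z\|^2-|\langle v,z\rangle|^2/\|z\|^4$. With $r$ the local complex dimension of $W$, define
$$d\mu_n=(n/\pi)^r\,d\mathrm{vol},\qquad [P,P']=\int_U\widetilde P\,\overline{\widetilde{P'}}\,d\mu_n,\qquad |P|_U^2=[P,P].$$

Define an operator $R$ on $\mathcal H_n$ by
$$RP=\int_U\langle\cdot,w\rangle^nP(w)\|w\|^{-2n}\,d\mu_n(w).$$
By (3), $(P',RP)_n=[P',P]$. This vanishes when $P'=0$ on $W$, so $\Pi R=R$. With $K(z,w)=\langle z,w\rangle/(\|z\|\|w\|)$ we also have
$$\widetilde{RP}(z)=\int_UK(z,w)^n\widetilde P(w)\,d\mu_n(w).\tag{11}$$

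**Lemma 2.** For $z\in W$ and $w\in U$,
$$|K(z,w)|\le\exp\big(-b\min\{1,\|z-w\|^2\}\big).\tag{12}$$
For all $P\in\mathcal H_n$, we have $\|RP\|_n\le C|P|_U$ and
$$\|\widetilde P-\widetilde{RP}\|_{L^\sigma(U_{\varepsilon/2},\mu_n)}\le\frac Cn\|\widetilde P\|_{L^\sigma(U,\mu_n)},\qquad\sigma\in\{2,\infty\}.\tag{13}$$

*Proof.* Write $z=\lambda w+y$ with $y\perp w$, so that $1-|K|^2=\|y\|^2/\|z\|^2$. Applying $\ell$ gives $z-w=y-\ell(y)w$, and hence $\|z-w\|\le C\|y\|$. Since $\|z\|\le C+\|z-w\|$, (12) follows.

Now let $z\in\overline U$ and $\hat z=z/\|z\|$. Represent each nearby $w\in W$ by its multiple $\hat w=w/\langle w,\hat z\rangle$. These multiples form a complex submanifold of $\hat z+\hat z^\perp$, which is a graph over its tangent space:
$$\hat w=\hat z+t+h(t),\qquad\|t\|<\delta_0.$$
Here $t$ lies in an $r$-dimensional subspace of $\hat z^\perp$. The map $h$ is holomorphic, is orthogonal to $\hat z$ and to that subspace, and is $O(\|t\|^2)$. The Fubini–Study metric is unchanged by rescaling, so
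$$d\mathrm{vol}=\beta(t)\,dt,\qquad\log\|\hat w\|^2=\|t\|^2+\psi(t),$$
with $\beta=1+O(\|t\|^2)$ and $\psi=O(\|t\|^4)$.

By compactness, $\delta_0$ and all the constants can be chosen independently of $z$. Likewise, $\|t\|$ is uniformly comparable to $\|z-w\|$, and the chart contains all points of $W$ within a fixed distance of $z$. Consequently, for each $b>0$,
$$\sup_{z\in U}\int_Ue^{-bn\|z-w\|^2}d\mu_n(w)\le C.$$
By Schur's test, the kernel $e^{-bn\|z-w\|^2}$ defines operators on $L^2(U,\mu_n)$ and $L^\infty(U,\mu_n)$ whose norms are bounded in $n$. With (11) and (12) this gives $|RP|_U\le C|P|_U$. Therefore $\|RP\|_n^2=[RP,P]\le C|P|_U^2$.

To prove (13), shrink $\delta_0$ so that $|\psi|\le\|t\|^2/6$, $\beta\ge1/2$, and the charts centred in $U_{\varepsilon/2}$ lie in $U$. In such a chart,
$$K(z,w)^n\widetilde P(w)=P(\hat w)\|\hat w\|^{-2n},\qquad|K(z,w)|=\|\hat w\|^{-1}.$$
Put $\tau_n=(n/\pi)^r\int_{\|t\|<\delta_0}e^{-n\|t\|^2}dt=1+O(1/n)$. Since $P(\hat w)$ is holomorphic in $t$, the mean value property gives
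$$\widetilde P(z)=\frac{(n/\pi)^r}{\tau_n}\int_{\|t\|<\delta_0}P(\hat w)e^{-n\|t\|^2}dt=\int_{\rm chart}K^n\,\widetilde P\,\frac{e^{n\psi}}{\tau_n\beta}\,d\mu_n.$$

Subtract (11). Inside the chart, the resulting kernel has modulus
$$|K|^n\Big|\frac{e^{n\psi}}{\tau_n\beta}-1\Big|\le Ce^{-n\|t\|^2/4}\Big(n\|t\|^4+\|t\|^2+\frac1n\Big)\le\frac Cne^{-bn\|z-w\|^2}.$$
Outside the chart its modulus is $|K|^n$. There $\|z-w\|$ is bounded below, so (12) gives the same final bound with a smaller $b$. Schur's test now yields (13). ∎

We can now replace the extremal quantity in (5) by an explicit integral.

**Theorem 1.** If every point of $M$ is smooth, then, uniformly in $(c,a)\neq0$,
$$\|\Pi s_{c,a}\|_n^2=\big(1+O(1/n)\big)\int_U|c^\top F(z)-a|^2\,\|z\|^{-2n}\,d\mu_n(z).$$

*Proof.* By homogeneity, assume $|c|^2+a^2=1$. Put $s=s_{c,a}$ and $s_j=(I-R)^js$. The integral in the statement is $|s|_U^2$. Call a quantity *negligible* if it is $O(e^{-bn}\rho^{-n/2})$ for some $b>0$, uniformly in $(c,a)$. We claim that, for each fixed $j$:

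1. $\sup_{W\setminus U_\delta}|\widetilde s_j|$ is negligible for every $\delta>0$.
2. $\sup_W|\widetilde s_j|\le C_jn^{-j}\rho^{-n/2}$.
3. $|s_j|_U\le C_jn^{-j}|s|_U$ plus a negligible term.

For $j=0$ this follows from (10). Assume it for $j$, and note that $\mu_n(U)\le Cn^d$.

For $z\in W\setminus U_\delta$, split the integral (11) for $Rs_j$ according to whether $w\in U_{\delta/2}$. If $w\notin U_{\delta/2}$, then $\widetilde s_j(w)$ is negligible. If $w\in U_{\delta/2}$, then $\|z-w\|$ is bounded below, so the integrand is negligible by (12) and item 2. This proves item 1 for $j+1$. Items 2 and 3 follow by using (13) on $U_{\varepsilon/2}$ and item 1 elsewhere. The claim is proved.

For any $N$, the identities $s_j-s_{j+1}=Rs_j$ and $\Pi R=R$ give
$$\Pi s=Rs+\sum_{j=1}^{N-1}Rs_j+\Pi s_N.$$
By the lower bound in (9), negligible terms are $O(\|\Pi s\|_n/n)$. By (8), (9) and item 2, so is $\|\Pi s_N\|_n$ for a large fixed $N$. Lemma 2 and item 3 bound the middle sum. Thus
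$$\|\Pi s-Rs\|_n\le\frac Cn\big(|s|_U+\|\Pi s\|_n\big).$$

Finally, $\|Rs\|_n^2=[Rs,s]=|s|_U^2-[s_1,s]$. By the Cauchy–Schwarz inequality, $\big|\|Rs\|_n-|s|_U\big|\le|s_1|_U$. Using item 3 once more,
$$\big|\|\Pi s\|_n-|s|_U\big|\le\frac Cn\big(|s|_U+\|\Pi s\|_n\big),$$
which proves the theorem. ∎

## III. The sharp generalized Cramér–Rao bound

When every point of $M$ is smooth, define
$$B_n=\int_U\big(F(z)-a_n\big)\big(F(z)-a_n\big)^*\,\|z\|^{-2n}\,d\mu_n(z),\tag{14}$$
where $a_n$ is the mean of $F$ under the probability measure proportional to $\|z\|^{-2n}d\mu_n$ on $U$. Both $a_n$ and $B_n$ are real, by invariance under conjugation. The main result is the following.

**Theorem 2.** For every model $S$ as in Section I, every $\theta\in\Theta$ and every $\alpha\in\mathbb R$, each unbiased estimator satisfies
$$V_{\alpha,\theta}[\hat\theta]\ge\Sigma_n\ge L_n,$$
and some unbiased estimator attains $\Sigma_n$. Furthermore:

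(a) With $\rho$ as in (2), there is a constant $A$ such that
$$n^{-A}\rho^{-n}I\le\Sigma_n\le n^A\rho^{-n}I.$$

(b) If the minimizers in (2) are smooth points of $W$, there is a constant $C$ such that, for all large $n$,
$$\Big(1-\frac Cn\Big)B_n\le\Sigma_n\le\Big(1+\frac Cn\Big)B_n.$$

*Proof.* The first assertions are Propositions 1 and 2. By (9) and homogeneity, $\|\Pi s_{c,a}\|_n^2$ lies between $n^{-2A}\rho^{-n}(|c|^2+a^2)$ and $n^{2A}\rho^{-n}(|c|^2+a^2)$. Minimizing over $a$ in (5) gives (a). Since $\min_a|s_{c,a}|_U^2=c^\top B_nc$, Theorem 1 and (5) give (b). ∎

The first corollary measures the loss in (1). Put
$$\rho_0=\|p_\theta\|^2=\Big(\sum_xp_\theta(x)^{1-\alpha}\Big)\Big(\sum_xp_\theta(x)^{1+\alpha}\Big).$$

**Corollary 1.** We have
$$n^{-A}(\rho_0/\rho)^nL_n\le\Sigma_n\le n^A(\rho_0/\rho)^nL_n.$$
Thus (1) has the correct exponential rate if and only if $p_\theta\in M$. It is exponentially too small whenever
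$$\sum_xp_\theta(x)^\alpha\,\nabla p_\theta(x)\ne0.\tag{15}$$
If the probabilities $p_\theta(x)$ are distinct, then (15) holds for all but at most $d-2$ nonzero values of $\alpha$.

*Proof.* By (7), $bn\rho_0^nI\le L_n^{-1}\le Cn^2\rho_0^nI$. Combining this with Theorem 2(a) gives the displayed comparison.

The left side of (15) is a positive multiple of the gradient of $\eta\mapsto\|p_\eta\|^2$ at $\theta$, with $q$ held fixed. If it is nonzero, then $\rho<\rho_0$.

For distinct probabilities, its first component is a nonzero real exponential sum in $\alpha$ with at most $d$ terms. By Rolle's theorem it has at most $d-1$ real zeros, and one of them is $\alpha=0$. ∎

Next suppose that $M=\{z_*\}$ with $z_*$ smooth. By invariance under conjugation, $z_*$ is real and $W$ has a holomorphic chart $t\mapsto z(t)$, $t\in\mathbb C^r$, with $z(0)=z_*$ and real Taylor coefficients. Define real matrices by
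$$G_{ij}=\frac{\langle\partial_iz,\partial_jz\rangle}{\rho},\qquad H_{ij}=\frac{\langle\partial_i\partial_jz,z_*\rangle}{\rho},\qquad J=\frac{\partial F(z(t))}{\partial t},$$
all evaluated at $t=0$. Here $G$ is the metric, and $H$ is the second fundamental form of $W$ paired with the normal vector $z_*/\rho$. We call the minimum *nondegenerate* if $G+H$ and $G-H$ are positive definite.

**Corollary 2.** At a unique, smooth, nondegenerate minimum,
$$\lim_{n\to\infty}n\rho^n\Sigma_n=\frac{\det G}{\sqrt{\det(G+H)\det(G-H)}}\;J\,\frac{(G+H)^{-1}+(G-H)^{-1}}2\,J^\top.\tag{16}$$

*Proof.* Minimality gives $\langle\partial_iz,z_*\rangle=0$. So the density of $\mathrm{vol}$ at $t=0$ is $\det G$, and for $t=x+iy$,
$$\|z(t)\|^2/\rho=1+x^\top(G+H)x+y^\top(G-H)y+O(|t|^3).$$
The part of $U$ outside a small coordinate ball contributes $O(e^{-bn}\rho^{-n})$ to the integrals defining (14). Inside the ball, $\|z(t)\|^2/\rho\ge e^{b|t|^2}$. We may therefore rescale $t$ by $n^{-1/2}$ and use dominated convergence.

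The total mass of $\rho^n\|z\|^{-2n}d\mu_n$ tends to the determinant factor in (16). Under the normalized measure, $\sqrt n\,x$ and $\sqrt n\,y$ converge, with all moments, to independent centred Gaussian vectors with covariances $\frac12(G+H)^{-1}$ and $\frac12(G-H)^{-1}$. Since $F(z(t))=F(z_*)+Jt+O(|t|^2)$, the result follows from Theorem 2(b). ∎

The next proposition gives two situations in which the smoothness hypothesis is automatic.

**Proposition 4.**

(i) If $p_\eta$ is polynomial in $\eta$, then $W=\{p_\zeta:\zeta\in\mathbb C^k\}$ and $W$ is smooth. Hence Theorem 2(b) applies for all $\theta$ and $\alpha$.

(ii) If $p_{\theta_0}$ is a smooth point of $W$, then Corollary 2 applies for all $(\alpha,\theta)$ near $(0,\theta_0)$. The minimizer $z_{\alpha,\theta}$ is a strictly positive distribution that depends smoothly on $(\alpha,\theta)$, and $z_{0,\theta}=p_\theta$.

*Proof.* (i) Polynomial identities on $\Theta$ hold on $\mathbb C^k$. So $p_\zeta\in W$ and $F(p_\zeta)=\zeta$ for all $\zeta$. The set of all $p_\zeta$ equals $\{z:z=p_{F(z)}\}$, which is algebraic, and so it is $W$. Thus $F:W\to\mathbb C^k$ is an isomorphism.

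(ii) Every minimizer satisfies $\|z-q\|\le\|p_\theta-q\|$, and hence is close to $p_{\theta_0}$. At $(0,\theta_0)$, the function $\|z\|^2=1+\|z-p_{\theta_0}\|^2$ on $W$ has a critical point at $p_{\theta_0}$ with positive definite Hessian. For nearby $(\alpha,\theta)$, the implicit function theorem gives exactly one nearby critical point. It varies smoothly and has positive definite Hessian. It is the unique minimizer, so it is real, and it is positive by continuity. ∎

**Remark 1.** For $\alpha=0$ we have $\rho=1$ and $M=\{p_\theta\}$. If $W$ is smooth of dimension $k$ there, then $H=0$ and (16) is the inverse Fisher information matrix.

**Remark 2.** The results carry over to the bounds of [6] and [7] for i.i.d. samples on a finite alphabet. Those bounds are the last expression in (1), with $q(\mathbf x)$ replaced by an escort proportional to $\omega(p_\theta(\mathbf x))$. In [6], $\omega=1/\varphi''$. In [7], $\omega=1/[(h''\circ\tau)(\tau')^2]$.

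Suppose that $\log\omega(t)/\log t\to1-\alpha$ as $t\to0$. Since $-\log p_\theta(\mathbf x)$ lies between $bn$ and $Cn$, the ratio of this escort to $q(\mathbf x)$ is $e^{o(n)}$, uniformly in $\mathbf x$. Variances, written as $\min_a\mathbb E(T-a)^2$, and the sum in (1) change by at most such a factor. So Theorem 2(a) and Corollary 1 hold with $e^{o(n)}$ in place of $n^A$. If $\omega(t)/t^{1-\alpha}$ has a finite positive limit, the ratio is $1+o(1)$. Then Theorem 2(b) holds with $o(1)$ in place of $C/n$, and (16) is unchanged.

**Example 1.** For the Bernoulli model, $W=\mathcal A_1$ and the sample mean is the only symmetric unbiased estimator. Hence $\rho=1$ and $\Sigma_n=q(0)q(1)/n$. In contrast, $L_n$ decays exponentially unless $\alpha=0$ or $\theta=1/2$. This quantifies the gap noted in [5, Ex. 1].

**Example 2.** Consider the Hardy–Weinberg model $p_\eta=((1-\eta)^2,\,2\eta(1-\eta),\,\eta^2)$ at $\theta=1/2$, where (15) fails for every $\alpha$. Put $\kappa=(2^\alpha-1)/(2^\alpha+1)$ and $\zeta=(1+t)/2$, with $t=x+iy$. Direct calculation gives
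$$\|p_\zeta\|^2=\frac{1+(2-4\kappa)x^2+2y^2+|t|^4}{1-\kappa^2},\qquad L_n=\frac{(1-\kappa^2)^n}{8(1-\kappa)n}.$$
There are three regimes.

- If $\alpha<\log_23$, the minimum is at $t=0$, with $G=2-2\kappa$, $H=-2\kappa$ and $J=1/2$. By (16),
$$\Sigma_n\sim\frac{(1-\kappa)^3}{(1-2\kappa)^{3/2}}\,L_n.$$
The factor exceeds $1$ whenever $\alpha\ne0$.
- If $\alpha=\log_23$, the minimum at $t=0$ is degenerate. Rescaling $x$ by $n^{-1/4}$ and $y$ by $n^{-1/2}$ in (14) gives
$$\Sigma_n\sim\Big(\frac34\Big)^n\frac n{4\pi}\iint x^2e^{-n(x^4+2y^2)}\,dx\,dy=\frac{\Gamma(3/4)}{8\sqrt{2\pi}}\,n^{-1/4}\Big(\frac34\Big)^n.$$
So $\Sigma_n/L_n$ grows like $n^{3/4}$.
- If $\alpha>\log_23$, the minima are at $t=\pm\sqrt{2\kappa-1}$, and $\rho=2(1-2^{-\alpha})<\rho_0$. So $\Sigma_n/L_n$ grows exponentially.

**Example 3.** Complex points cannot be omitted from (2). Take $\alpha=1$ and
$$p_\eta=\big(\tfrac14-\eta-4\eta^2,\ \tfrac12+8\eta^2,\ \tfrac14+\eta-4\eta^2\big),\qquad|\eta|<\tfrac1{10}.$$
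Then $\|p_\zeta\|^2=\frac98+6|\zeta|^2+12\operatorname{Re}\zeta^2+288|\zeta|^4$. Its minimum over real $\zeta$ is $9/8$, whereas $\rho=35/32$, attained at $\zeta=\pm i/\sqrt{96}$.

The estimator in Proposition 1 may depend on the point $\theta$ at which it is optimal. Our last result shows that, for small $\alpha$, the optimal rate can be reached without knowing $\theta$. We now display the dependence of $\rho$ and of the inner product on $(\alpha,\theta)$.

**Theorem 3.** Let $\Theta_0\subset\Theta$ be compact, and suppose that $p_\theta$ is a smooth point of $W$ for every $\theta\in\Theta_0$. There is $\alpha_0>0$ with the following property. For each $|\alpha|<\alpha_0$, there are a constant $A$ and unbiased estimators $\hat\theta_n$ such that
$$V_{\alpha,\theta}[\hat\theta_n]\le n^A\rho_{\alpha,\theta}^{-n}\,I\qquad\text{for all }\theta\in\Theta_0.$$

*Proof.* We construct one weight $\Phi$ for Lemma 1 that serves all $\theta\in\Theta_0$.

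*Step 1: a base weight.* On $\mathcal A_1$ let $u(z)=\log\frac{1+\|z\|_1}2$, where $\|z\|_1=\sum_x|z(x)|$. This function is nonnegative. It is plurisubharmonic, being the logarithm of a sum of moduli of holomorphic functions. Near a strictly positive distribution $p$ it is smooth, and
$$u(z)=\sum_x\frac{(\operatorname{Im}z(x))^2}{4p(x)}+O(\|z-p\|_1^3).$$
So $u$ and $du$ vanish at $p$, and $u$ is strictly plurisubharmonic near $p$.

*Step 2: a small correction.* Let $z_{\alpha,\theta}$ be as in Proposition 4(ii). The map $(\alpha,\theta)\mapsto(\alpha,F(z_{\alpha,\theta}))$ is the identity when $\alpha=0$. By the inverse function theorem and compactness, it is a diffeomorphism between two neighbourhoods of $\{0\}\times\Theta_0$. Applying its inverse to $(\alpha,\operatorname{Re}F(z))$ gives a smooth map $\vartheta(\alpha,z)$ with $\vartheta(\alpha,z_{\alpha,\theta})=\theta$. It is defined for small $\alpha$ and for $z$ in a fixed neighbourhood $\Omega\subset\mathcal A_1$ of $S_0=\{p_\theta:\theta\in\Theta_0\}$.

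Shrink $\Omega$ so that $u$ is smooth and strictly plurisubharmonic on it, and so that the Euclidean nearest-point map $\mathrm{pr}:\Omega\to W$ is smooth. Choose a smooth cutoff $\chi$ that has compact support in $\Omega$ and equals $1$ near $S_0$.

The differential of $\log\|\cdot\|_{\alpha,\theta}$ at $z_{\alpha,\theta}$ is
$$\lambda_{\alpha,\theta}(v)=\operatorname{Re}\langle v,z_{\alpha,\theta}\rangle_{\alpha,\theta}/\rho_{\alpha,\theta}.$$
By minimality, it vanishes on the tangent space of $W$ at $z_{\alpha,\theta}$. Define
$$\Lambda_\alpha(z)=\chi(z)\,\lambda_{\alpha,\vartheta(\alpha,z)}\big(z-\mathrm{pr}(z)\big),$$
extended by zero to $\mathcal A_1$. Then $\Lambda_\alpha=0$ on $W$. For small $\alpha$ and $\theta\in\Theta_0$, its differential at $z_{\alpha,\theta}$ is
$$v\mapsto\lambda_{\alpha,\theta}\big(v-d\,\mathrm{pr}(v)\big)=\lambda_{\alpha,\theta}(v).$$
Since $\lambda_{0,\theta}=\operatorname{Re}\ell$, we have $\Lambda_0=0$. Hence $\Lambda_\alpha\to0$ in $C^2$ as $\alpha\to0$, and $u+\Lambda_\alpha$ is plurisubharmonic for small $\alpha$.

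*Step 3: comparison with every escort norm.* We show that, for small $\alpha$ and all $\theta\in\Theta_0$,
$$\Delta_{\alpha,\theta}(z):=\log\|z\|_{\alpha,\theta}-\tfrac12\log\rho_{\alpha,\theta}-u(z)-\Lambda_\alpha(z)\ge0\quad\text{on }\mathcal A_1.\tag{17}$$
The Cauchy–Schwarz inequality gives $\|z\|_1\le\|z\|_{0,\theta}$, so
$$\Delta_{0,\theta}(z)\ge\log\frac{2\|z\|_{0,\theta}}{1+\|z\|_{0,\theta}},\qquad\|z\|_{0,\theta}^2=1+\|z-p_\theta\|_{0,\theta}^2.$$
Both sides of this inequality vanish at $p_\theta$. Thus $\Delta_{0,\theta}$ has positive definite Hessian at $p_\theta$, and it has a positive lower bound outside any ball about $p_\theta$.

As $\alpha\to0$, the function $\Delta_{\alpha,\theta}$ tends to $\Delta_{0,\theta}$ uniformly on $\mathcal A_1$ and in $C^2$ near $p_\theta$. These statements are uniform in $\theta\in\Theta_0$. So for small $\alpha$, $\Delta_{\alpha,\theta}$ is convex on a ball of fixed radius about $p_\theta$ and positive outside it. The ball contains $z_{\alpha,\theta}$, where $\Delta_{\alpha,\theta}$ and its differential vanish by Steps 1 and 2. This proves (17).

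*Step 4: the estimators.* Put
$$\Phi(z)=\tfrac12\big(|\ell(z)|+\|z\|_1\big)\exp\Lambda_\alpha\big(z/\ell(z)\big),$$
reading the exponential as $1$ where $\ell(z)=0$. This function is homogeneous of degree one, Lipschitz, and positive away from $0$.

It is also plurisubharmonic. Where $\ell\ne0$, it equals $|\ell|\exp[(u+\Lambda_\alpha)(z/\ell)]$. Near any other nonzero point it coincides with a norm. At $0$ it is continuous and attains its minimum.

On $W$ we have $\Phi=(1+\|z\|_1)/2\ge1$, so $|F_i\ell^{n-m}|\le C\Phi^m\le C\Phi^n$ there. By (17), homogeneity and continuity, $\Phi\le\rho_{\alpha,\theta}^{-1/2}\|\cdot\|_{\alpha,\theta}$ everywhere. Lemma 1 therefore gives symmetric statistics $T_i$, not depending on $\theta$, such that $P_{T_i}=F_i$ on $W$ and
$$|P_{T_i}(z)|\le Cn^A\rho_{\alpha,\theta}^{-n/2}\|z\|_{\alpha,\theta}^n\qquad(\theta\in\Theta_0).$$
The estimator $\hat\theta_n=(\operatorname{Re}T_1,\dots,\operatorname{Re}T_k)^\top$ is unbiased, and (4) bounds its escort second moments as required. ∎

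## IV. Summary and Concluding Remarks

We identified the least escort covariance of an unbiased estimator with the squared norm of a minimal polynomial extension from the complexified model. This gave its exponential rate for every finite-alphabet model that admits an unbiased estimator, and for every $\alpha$. When the points nearest to the escort are smooth, it gave the matrix itself with relative error $O(1/n)$. Since $\Sigma_n$ is attained, no lower bound can improve on this rate or this leading term.

The bound (1) loses in two ways. It imposes unbiasedness at $p_\theta$ instead of at the nearest point of $W$, which costs the factor $(\rho_0/\rho)^n$. It also ignores curvature, which can cost a constant factor or a power of $n$, as in Example 2. Our upper bound shows in addition that no lower bound of the classical order $1/n$ can hold unless $q\in W$. This should be kept in mind when escort variance is used as a benchmark for robust estimators.

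Some cases remain open. At a singular nearest point, we determine $\Sigma_n$ only up to a polynomial factor. Theorem 3 is proved only for small $\alpha$, and it matches the rate but not the constant. Finally, we have not treated the infinite supports and dependent samples allowed in [6] and [7].
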